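# STABILITY LIMITS FOR DISCRETE APPROXIMATIONS OF SEMILINEAR EVOLUTION INCLUSIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mordukhovich and Wang approximate mild trajectories of $\dot x\in Ax+F(x,t)$ by trajectories of an exponential Euler inclusion. We ask how regularly the approximating trajectories can depend on $F$, uniformly in the stepsize. Here $A$ generates a compact contraction semigroup on a Hilbert space, and $F$ is bounded and Lipschitzian in $x$, with compact convex values. Every Hölder exponent below $1/2$ is attainable. For $2\le p<\infty$, no algorithm attains the exponent $1/2+1/p$ unless the resolvent of $A$ lies in the Schatten class $S_p$. For $p>2$ this condition is also sufficient if the semigroup is analytic and $F$ is state-independent. For self-adjoint $A$, Lipschitzian dependence is attainable, with or without state dependence, exactly when the Hilbert–Schmidt norm of $e^{At}$ is integrable near zero. For the heat equation this means space dimension $d\le3$. For state-independent $F$, the best Lipschitz constant on $N$ steps has order $\log N$ if $d=4$ and $N^{d/4-1}$ if $d\ge5$.

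**Keywords:** semilinear evolution inclusions, discrete approximations, stability, lower bounds, selectors, Schatten classes.

## 1 Introduction

Let $X$ be a real, separable, infinite-dimensional Hilbert space with closed unit ball $\mathbb B$, and let $A$ generate a compact $C_0$-semigroup of contractions on $X$. We consider the *semilinear evolution inclusion*

$$\dot x(t)\in Ax(t)+F(x(t),t),\quad t\in[0,T],\qquad x(0)=x_0. \tag{1.1}$$

Its *mild trajectories* are the arcs $x(t)=e^{At}x_0+\int_0^te^{A(t-s)}v(s)\,ds$ with integrable $v(s)\in F(x(s),s)$ a.e. With $h=T/N$ and $t_j=jh$, its *discrete approximation* is

$$x_{j+1}=e^{Ah}(x_j+hv_j),\qquad v_j\in F(x_j,t_j),\qquad j=0,\dots,N-1. \tag{1.2}$$

Mordukhovich and Wang [11], extending the method of Mordukhovich [10], use (1.2) to study optimal control of (1.1). Their starting point [11, Theorem 2.1] is that every mild trajectory is a uniform limit of discrete ones. These are produced by a *proximal algorithm*, which projects a reference velocity onto $F(x_j,t_j)$. In computations $F$ is known only approximately, and a projection depends on the set merely with Hölder exponent $1/2$; see Daniel [3]. We ask how much any other algorithm can improve on this.

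Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb B$, with the Hausdorff distance $\operatorname{haus}$. For $\ell\ge0$, let $\mathcal F_\ell$ consist of the mappings $F\colon X\times[0,T]\to\mathcal K$ that are $\ell$-Lipschitzian in $x$ and continuous at almost every $t$, uniformly in $x$. These are hypotheses (H1) and (H2) of [11] with $U=X$ and $m_F=1$. In particular, $\mathcal F_0$ consists of the state-independent mappings. Put

$$\varrho(F,G):=\sup_{x,t}\operatorname{haus}(F(x,t),G(x,t)).$$

A *solver* is any rule $S_N$ that assigns a trajectory of (1.2) to each $F\in\mathcal F_\ell$. It need not be causal or computable. Denote by $L_N(\alpha,\ell)$ the infimum of the numbers $L$ for which some solver satisfies

$$\max_k\|S_N(F)_k-S_N(G)_k\|\le L\,\varrho(F,G)^\alpha\quad\text{for all }F,G\in\mathcal F_\ell. \tag{1.3}$$

We call (1.2) *$\alpha$-stable on $\mathcal F_\ell$* if the following strengthening of the approximation theorem holds: for every $\bar F\in\mathcal F_\ell$ and each of its mild trajectories $\bar x$, there are solvers satisfying (1.3) with $L$ independent of $N$ and

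$$\max_k\|S_N(\bar F)_k-\bar x(t_k)\|\to0\quad\text{as }N\to\infty. \tag{1.4}$$

In $\mathbb R^n$, Lipschitzian solvers come from the Steiner point; see Aubin and Frankowska [1, Chapter 9]. Its Lipschitz constant has order $\sqrt n$, and in infinite dimensions there is no Lipschitzian way to choose a point in each compact convex set; see Lindenstrauss [8], Vitale [15], and Przesławski and Yost [13]. Jakubowski, Kamenskii and Raynaud de Fitte [7] point out this obstacle for stochastic evolution inclusions. These results do not decide our question, because the semigroup smooths the chosen velocities.

For evolution inclusions, Frankowska [6] gives Filippov-type estimates for the whole solution set, and Beyn, Emmrich and Rieger [2] study convergence of discretized solution sets. Papageorgiou, Rădulescu and Repovš [12] construct selections of solutions that are continuous in the initial state. We know of no earlier lower bound or spectral criterion for (1.3).

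Write $\|\cdot\|_p$ for the norm of the Schatten class $S_p$, that is, the $\ell_p$-norm of the singular values. Set

$$R:=(I-A)^{-1},\qquad B_N:=h\sum_{r=1}^Ne^{Arh},\qquad \kappa_N:=h\sum_{r=1}^N\|e^{Arh}\|_2.$$

Our main results are the lower bounds

$$L_N\big(\tfrac12+\tfrac1p,\ell\big)\ge\tfrac1{24}\|B_N\|_p\quad(2\le p<\infty),\qquad L_N(1,\ell)\ge c\,\kappa_N\quad(A\text{ self-adjoint}),$$

where $c>0$ is absolute. For self-adjoint $A$ and $\ell=0$, the first bound is sharp up to a factor depending on $p$ when $p>2$, and the second is sharp up to an absolute factor. For $\ell>0$ we prove stability for all $\alpha<1/2$, and we characterize $1$-stability when $A$ is self-adjoint. For $\ell>0$ and $1/2<\alpha<1$ we obtain only a necessary condition.

Section 2 treats the choice of a point in a single convex set. Section 3 proves the lower bounds, and Section 4 constructs solvers. Section 5 collects the criteria and applies them to the heat equation.

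## 2 Tools of selection theory

A *selector* is a mapping $s\colon\mathcal K\to X$ with $s(K)\in K$. In this section we determine how regular $Bs$ can be for a compact operator $B$.

All our lower bounds use one family of polytopes. Fix orthonormal vectors $e_1,\dots,e_n$, numbers $a_i>0$ with $\sum a_i^2=1$, and $\theta>0$. For $\xi\in[-1,1]^n$ put

$$K(\xi):=\Big\{\sum_ia_iu_ie_i\ \Big|\ u\in[-1,1]^n,\ \sum_ia_i^2|u_i-\xi_i|\le\theta\Big\}\in\mathcal K. \tag{2.1}$$

A unit change of $\xi_i$ moves the point $\sum a_i\xi_ie_i$ by $a_i$, but it moves the set only by $O(a_i^2)$.

**Lemma 2.1 (slowly moving polytopes).** *For all $\xi,\xi'\in[-1,1]^n$,*

$$\operatorname{haus}(K(\xi),K(\xi'))\le\frac2\theta\sum_ia_i^2|\xi_i-\xi_i'|.$$

**Proof.** Denote the last sum by $\delta$. If $u$ is admissible for $\xi$ in (2.1), put $u':=u+\frac{\delta}{\theta+\delta}(\xi'-u)$. Then $u'\in[-1,1]^n$ and

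$$\sum_ia_i^2|u_i'-\xi_i'|=\frac\theta{\theta+\delta}\sum_ia_i^2|u_i-\xi_i'|\le\theta.$$

Thus $u'$ is admissible for $\xi'$. Since $|u_i'-u_i|\le2\delta/\theta$ for all $i$, the corresponding points are at distance at most $2\delta/\theta$. The argument is symmetric in $\xi$ and $\xi'$. $\triangle$

Let $\Pi_K$ denote the metric projection onto $K$. Take compact convex sets $K,K'$ in any Hilbert space, and put $\varepsilon=\operatorname{haus}(K,K')$, $v=\Pi_Ky$ and $v'=\Pi_{K'}y'$. The variational inequality for $v$ gives $\langle y-v,v'-v\rangle\le\varepsilon\|y-v\|$. Adding its counterpart for $v'$ yields the classical estimate

$$\|v-v'\|^2\le\langle y-y',v-v'\rangle+\varepsilon\big(\|y-v\|+\|y'-v'\|\big). \tag{2.2}$$

We improve the projection by averaging it. This idea comes from the generalized Steiner points of Vitale [15] and Dentcheva [4]. Given an orthonormal basis $(e_i)$, weights $q_i\ge0$ with $\sum q_i^2=1$, and independent standard Gaussian variables $\gamma_i$, define

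$$g:=\sum_iq_i\gamma_ie_i,\qquad s_q(K):=\mathbb E\,\Pi_K(g).$$

This is a selector, since $K$ is closed and convex.

**Lemma 2.2 (averaged projections).** *Let $K,K'\in\mathcal K$ satisfy $\operatorname{haus}(K,K')\le\varepsilon$, and let $u=s_q(K)-s_q(K')$. Then*

$$\|u\|^2\le4\varepsilon,\qquad \sum_iq_i^2\langle u,e_i\rangle^2\le4\varepsilon^2. \tag{2.3}$$

**Proof.** By (2.2), $\|\Pi_Kg-\Pi_{K'}g\|^2\le2\varepsilon(1+\|g\|)$. The first estimate follows because $\mathbb E\|g\|^2=1$.

The function

$$\phi_K(y):=\max_{v\in K}\big(\langle y,v\rangle-\tfrac12\|v\|^2\big)=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,K)^2$$

has gradient $\Pi_K$. The difference $\psi:=\phi_K-\phi_{K'}$ satisfies $|\psi(y)|\le\varepsilon(1+\|y\|)$. Gaussian integration by parts gives $\mathbb E[\gamma_i\psi(g)]=q_i\langle u,e_i\rangle$. By Bessel's inequality, the sum in (2.3) is at most $\mathbb E\,\psi(g)^2\le4\varepsilon^2$. $\triangle$

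**Theorem 2.3 (selectors and Schatten classes).** *Let $B\ne0$ be a compact operator on $X$, let $2\le p<\infty$, and let $\alpha=1/2+1/p$. If a selector satisfies*

$$\|B(s(K)-s(K'))\|\le L\operatorname{haus}(K,K')^\alpha\quad\text{for all }K,K'\in\mathcal K, \tag{2.4}$$

*then $\|B\|_p\le8L$. Conversely, if $B\in S_p$, some selector satisfies (2.4) with $L=2\|B\|_p$.*

**Proof.** Choose an orthonormal basis and numbers $b_i\ge0$ with $\|Bu\|^2=\sum b_i^2\langle u,e_i\rangle^2$. Take any finitely many nonzero $b_i$, labeled $b_1,\dots,b_n$. Use (2.1) with

$$\beta:=\Big(\sum_{i\le n}b_i^p\Big)^{1/p},\qquad a_i:=(b_i/\beta)^{p/2},\qquad\theta:=\tfrac12,$$

and write $s(K(\xi))=\sum a_iu_i(\xi)e_i$.

Average the constraint in (2.1) over $\xi\in\{-1,1\}^n$. For some $i$, the mean of $|u_i(\xi)-\xi_i|$ is at most $1/2$. Hence two vertices $\xi,\xi'$ differing only in coordinate $i$ satisfy

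$$|u_i(\xi)-\xi_i|+|u_i(\xi')-\xi_i'|\le1,$$

and therefore $|u_i(\xi)-u_i(\xi')|\ge1$. By Lemma 2.1 and (2.4),

$$b_ia_i\le L(8a_i^2)^\alpha=8^\alpha L\,a_ib_i/\beta.$$

Thus $\beta\le8L$, which proves the first assertion.

For the converse take $s_q$ with $q_i=(b_i/\|B\|_p)^{p/2}$. In the notation of Lemma 2.2, Hölder's inequality gives

$$\|Bu\|^2=\|B\|_p^2\sum_iq_i^{4/p}\langle u,e_i\rangle^2\le\|B\|_p^2(4\varepsilon^2)^{2/p}(4\varepsilon)^{1-2/p}=4\|B\|_p^2\varepsilon^{2\alpha}.\qquad\triangle$$

Averaging over the edges of a cube is a device going back to Enflo [5]. For $p=2$, the necessity of $B\in S_2$ could also be obtained from the linearization method of [8, 13] and Grothendieck's theorem. The polytopes (2.1) additionally cover Hölder exponents and time-dependent data.

## 3 Lower bounds for discrete approximations

Since $L_N(\alpha,\ell)\ge L_N(\alpha,0)$, it suffices to consider solvers on $\mathcal F_0$. Subtracting $e^{At_k}x_0$, we assume throughout this section that $x_0=0$.

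**Theorem 3.1 (Hölder lower bound).** *Let $2\le p<\infty$ and $\alpha=1/2+1/p$. Then $L_N(\alpha,0)\ge\|B_N\|_p/24$ for every $N$. If $R\notin S_p$, then $L_N(\alpha,0)\to\infty$.*

**Proof.** Let a solver satisfy (1.3). For each constant mapping $F\equiv K$, fix velocities $v_j\in K$ that generate its output. Then $s(K):=N^{-1}\sum_jv_j$ is a selector. Summing (1.2) gives

$$Te^{Ah}s(K)=x_N+(I-e^{Ah})\sum_{j<N}x_j.$$

Applying $N^{-1}\sum_{r=0}^{N-1}e^{Arh}$, we obtain

$$B_Ns(K)=\frac1N\sum_{r=0}^{N-1}e^{Arh}x_N+(I-e^{AT})\frac1N\sum_{j<N}x_j.$$

Hence (2.4) holds for $B_N$ with constant $3L$, and Theorem 2.3 gives $\|B_N\|_p\le24L$.

Suppose that $L_N(\alpha,0)$ is bounded along a subsequence. The operators $B_N$ converge strongly to $B:=\int_0^Te^{At}dt$. Closed balls of $S_p$ are closed under weak operator limits [14, Chapter 2], so $B\in S_p$. From $AB=e^{AT}-I$ we get

$$R(I-e^{AT})=B-RB\in S_p.$$

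Since $e^{AT}$ is compact, $I-e^{AT}$ is invertible modulo operators of finite rank. Therefore $R\in S_p$. $\triangle$

For $\alpha=1$ there is a stronger bound. Its proof perturbs modes with different relaxation times on disjoint time intervals, so that their effects are present at one common instant.

When $A$ is self-adjoint, we fix an orthonormal basis with $Ae_i=-\lambda_ie_i$, where $0\le\lambda_1\le\lambda_2\le\dots$ and $\lambda_i\to\infty$. We write $\mu_i:=e^{-\lambda_ih}$ and $x_{k,i}:=\langle x_k,e_i\rangle$.

**Theorem 3.2 (Lipschitzian lower bound).** *There is an absolute constant $c>0$ such that $L_N(1,0)\ge c\,\kappa_N$ for all $N$ whenever $A$ is self-adjoint.*

**Proof.** Let $S_N$ satisfy (1.3) with $\alpha=1$.

*Step 1: grouping the modes.* For constant data, $K\mapsto v_0$ is a selector and $x_1=he^{Ah}v_0$. Theorem 2.3 gives $h\|e^{Ah}\|_2\le8L$. This settles the case $N<5$, so let $N\ge5$.

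The set $J:=\{i\mid\lambda_ih\le1\}$ is finite. For $i\in J$, let $m(i)$ be the largest $m\in\{1,3,9,\dots\}$ with $m\le N/5$ and $\lambda_ihm\le1$. Put

$$J_m:=\{i\in J\mid m(i)=m\},\qquad n_m:=\#J_m,\qquad\Lambda:=\sum_mhm\sqrt{n_m}.$$

From now on $m$ ranges over the values with $n_m>0$.

For each $m$, either $N<15m$, or $\lambda_ih>1/(3m)$ for all $i\in J_m$. In both cases $\sum_{r=1}^N\max_{i\in J_m}\mu_i^r\le15m$. For $i\notin J$ we have $\mu_i^r\le e^{1-r}\mu_i$. Consequently

$$\kappa_N\le15\Lambda+2h\|e^{Ah}\|_2\le15\Lambda+16L.$$

It remains to bound $\Lambda$ by an absolute multiple of $L$. We may assume $J\neq\emptyset$.

*Step 2: random data.* Use the polytopes (2.1) on the modes in $J$, with

$$\theta:=10^{-8},\qquad c_m:=\big(hm\sqrt{n_m}/\Lambda\big)^{1/2},\qquad a_i:=c_m/\sqrt{n_m}\quad(i\in J_m).$$

Then $\sum c_m^2=\sum a_i^2=1$.

An *$m$-period* is a set $P=\{5m\nu,\dots,5m(\nu+1)-1\}$, with $\nu$ an integer, contained in $\{0,\dots,N-1\}$. There are at least $N/(10m)$ of them. Split each into five consecutive parts $P^1,\dots,P^5$ of $m$ indices.

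Introduce a parameter $z_{i,P}\in[-1,1]$ for every $i\in J$ and every $m(i)$-period $P$, and write $\partial_{i,P}$ for the corresponding partial derivative. Set $\xi_{j,i}:=z_{i,P}$ if $j\in P^3$ for such a period, and $\xi_{j,i}:=0$ otherwise. Define $F_z\in\mathcal F_0$ by $F_z(t):=K(\xi_j)$ on $[t_j,t_{j+1})$, the last interval being closed.

Let $x(z):=S_N(F_z)$, with velocities $v_j=\sum_ia_iu_{j,i}e_i$. By Lemma 2.1, $x$ is Lipschitzian in $z$. So is $u_{j,i}$, because $ha_iu_{j,i}=\mu_i^{-1}x_{j+1,i}-x_{j,i}$.

Let the coordinates of $z$ be independent, with density $\chi(s)=\cos^2(\pi s/2)$ on $[-1,1]$. We have $\chi(\pm1)=0$ and $\int(\chi')^2/\chi=\pi^2$. Integration by parts therefore gives

$$|\mathbb E\,\partial_{i,P}f|\le\pi(\mathbb Ef^2)^{1/2} \tag{3.1}$$

for every Lipschitzian function $f$ of $z$.

Put $\eta_{j,i}:=(\mathbb E|u_{j,i}-\xi_{j,i}|^2)^{1/2}$. Since $|u_{j,i}-\xi_{j,i}|\le2$, the constraint in (2.1) implies

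$$\sum_ia_i^2\eta_{j,i}\le\Big(\sum_ia_i^2\eta_{j,i}^2\Big)^{1/2}\le\sqrt{2\theta}. \tag{3.2}$$

Finally, put $D_{k,i}:=\mathbb E|\partial_{i,P}x_{k,i}|$ if $k\in P^1\cup P^5$ for an $m(i)$-period $P$, and $D_{k,i}:=0$ otherwise.

*Step 3: an upper estimate of $D$.* Fix $k$ and an interior point $z$ at which $x$ is differentiable. For every $m$ such that $k\in P_m^1\cup P_m^5$ for some $m$-period $P_m$, choose an index $i_m\in J_m$ and a sign $\sigma_m$. Abbreviate $\partial_m:=\partial_{i_m,P_m}$.

Every $j\in P_m^3$ satisfies $m<|j-k|<3m$. As the numbers $m$ are powers of $3$, the sets $P_m^3$ are pairwise disjoint. Now move all the parameters $z_{i_m,P_m}$ simultaneously, with velocities $\sigma_ma_{i_m}^{-2}$. For each $j$, at most one coordinate of $\xi_j$ changes. By Lemma 2.1, $F_z$ moves with speed at most $2/\theta$ in the metric $\varrho$. Hence

$$\Big\|\sum_m\sigma_ma_{i_m}^{-2}\partial_mx_k\Big\|\le\frac{2L}\theta.$$

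Take the inner product with $\sum_m\sigma_mc_m\operatorname{sgn}(\partial_mx_{k,i_m})e_{i_m}$, which has norm at most one, and average over the signs. The cross terms vanish, leaving

$$\sum_mc_ma_{i_m}^{-2}|\partial_mx_{k,i_m}|\le\frac{2L}\theta.$$

Averaging over $z$ and over the choices $i_m\in J_m$ gives

$$\sum_m\frac1{c_m}\sum_{i\in J_m}D_{k,i}\le\frac{2L}\theta,\qquad k=0,\dots,N-1. \tag{3.3}$$

*Step 4: a lower estimate of $D$.* Let $i\in J_m$, let $P$ be an $m$-period, and let $k\in P^1$. Then $k+4m\in P^5$, and (1.2) gives

$$x_{k+4m,i}-\mu_i^{4m}x_{k,i}=ha_i\sum_{j=k}^{k+4m-1}\mu_i^{k+4m-j}u_{j,i}.$$

The range of summation contains $P^3$ and lies in $P$. All the powers of $\mu_i$ here belong to $[e^{-4},1]$. Apply $\mathbb E\,\partial_{i,P}$, write $u=\xi+(u-\xi)$, and use (3.1) for the second term. This yields

$$D_{k,i}+D_{k+4m,i}\ge ha_i\Big(e^{-4}m-\pi\sum_{j\in P}\eta_{j,i}\Big).$$

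Summing over $k\in P^1$ and over the periods, we get

$$\sum_{k<N}D_{k,i}\ge hma_i\Big(\frac{e^{-4}N}{10}-\pi\sum_{j<N}\eta_{j,i}\Big).$$

Divide by $c_m$, observe that $hma_i/c_m=\Lambda a_i^2$, and sum over $i\in J$. By (3.2) and (3.3),

$$\frac{2L}\theta\ge\Lambda\Big(\frac{e^{-4}}{10}-\pi\sqrt{2\theta}\Big)\ge10^{-3}\Lambda.$$

Together with Step 1, this proves the theorem. $\triangle$

## 4 Stable discrete approximations

We now construct solvers that converge to a prescribed trajectory. Fix $\bar F\in\mathcal F_\ell$ and a mild trajectory $\bar x$ with velocity $\bar v$. For $w\in X$ and $K\in\mathcal K$ put

$$K^w:=K\cap\big(w+2\operatorname{dist}(w,K)\mathbb B\big).$$

This truncation is standard in the parametrization of set-valued mappings; see [1, Chapter 9]. We replace the proximal step of [11] by

$$v_j:=s_q\big(F(x_j,t_j)^{w_j}\big),\qquad w_j:=\frac1h\int_{t_j}^{t_{j+1}}\bar v(t)\,dt. \tag{4.1}$$

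The basis and the weights defining $s_q$ may depend on $N$.

**Lemma 4.1 (truncation and convergence).** *For all $w\in X$ and $K_1,K_2\in\mathcal K$ one has $\operatorname{haus}(K_1^w,K_2^w)\le10\operatorname{haus}(K_1,K_2)$. The solvers (4.1) satisfy (1.4) for any choice of bases and weights.*

**Proof.** Put $\varepsilon:=\operatorname{haus}(K_1,K_2)$ and $\delta:=\operatorname{dist}(w,K_2)$. Given $v\in K_1^w$, choose $v'\in K_2$ with $\|v-v'\|\le\varepsilon$. Then $r:=\|v'-w\|\le2\delta+3\varepsilon$. If $r\le2\delta$, then $v'\in K_2^w$. Otherwise

$$v'':=v'+\frac{r-2\delta}{r-\delta}(\Pi_{K_2}w-v')$$

belongs to $K_2^w$, and $\|v''-v'\|\le(r-2\delta)\frac{r+\delta}{r-\delta}\le9\varepsilon$. This proves the first assertion.

Now run (4.1) with $F=\bar F$, and put $\delta_k:=\|x_k-\bar x(t_k)\|$. Let $\underline t$ be the largest grid point not exceeding $t$. We have $\|v_j-w_j\|\le2\operatorname{dist}(w_j,\bar F(x_j,t_j))$. Using convexity of the distance function and contractivity of the semigroup, we obtain $\delta_k\le\zeta_N+2\ell h\sum_{j<k}\delta_j$, where

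$$\zeta_N:=\int_0^T\Big[\|(e^{A(t-\underline t)}-I)\bar v(t)\|+2\operatorname{haus}\big(\bar F(\bar x(t),t),\bar F(\bar x(\underline t),\underline t)\big)\Big]dt.$$

The integrand is bounded and tends to zero almost everywhere. The discrete Gronwall inequality gives $\max_k\delta_k\le e^{2\ell T}\zeta_N\to0$. $\triangle$

**Theorem 4.2 (Hölder solvers for state-independent data).** *Let $\ell=0$, $2<p<\infty$, and $\alpha=1/2+1/p$. For a suitable basis and weights, the solver (4.1) satisfies (1.3) with*

*(i) $L=C_p\|B_N\|_p$, if $A$ is self-adjoint and $B_N\in S_p$;*

*(ii) $L$ independent of $N$, if the semigroup is analytic and $R\in S_p$.*

*Here $C_p$ depends only on $p$.*

**Proof.** Suppose we have an orthonormal basis $(e_i)$ and numbers $b_i>0$ with $\beta:=(\sum b_i^p)^{1/p}<\infty$. Let $Q_b$ be the orthogonal projection onto the closed span of $\{e_i\mid b_i\le b\}$, and suppose that

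$$h\sum_{r=1}^N\|e^{Arh}Q_b\|\le Mb\quad\text{for all }b>0. \tag{4.2}$$

Take $q_i=(b_i/\beta)^{p/2}$. For distinct $F,G\in\mathcal F_0$, the differences $u_j$ of the velocities (4.1) satisfy (2.3) with $\varepsilon=10\varrho(F,G)$. Put $\beta_l:=2^l\beta\varepsilon^{1/p}$, and decompose $u_j=\sum_{l\ge0}u_j^l$, where

$$u_j^0:=Q_{\beta_0}u_j,\qquad u_j^l:=(Q_{\beta_l}-Q_{\beta_{l-1}})u_j\quad(l\ge1).$$

If $b_i>\beta_{l-1}$, then $q_i>2^{(l-1)p/2}\sqrt\varepsilon$. Thus (2.3) gives $\|u_j^l\|\le2\sqrt\varepsilon\,2^{-(l-1)p/2}$ for all $l\ge0$. By (4.2), the difference of the two trajectories at step $k$ satisfies

$$\Big\|h\sum_{r=1}^ke^{Arh}u_{k-r}\Big\|\le2M\beta\varepsilon^\alpha\sum_{l\ge0}2^{\,l-(l-1)p/2}.$$

The series converges because $p>2$. It remains to verify (4.2).

In case (i), use the eigenbasis of $A$ and the eigenvalues $b_i=h\sum_{r=1}^N\mu_i^r$ of $B_N$. If $i$ is the first index with $b_i\le b$, then $\|e^{Arh}Q_b\|=\mu_i^r$. Hence (4.2) holds with $M=1$.

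In case (ii), let $e_i$ be right singular vectors of the injective compact operator $R^2$, with singular values $b_i^2$. Hölder's inequality for Schatten norms [14, Chapter 2] gives $\beta\le\|R\|_p$. By analyticity there is $M_0$ with $\|(I-A)^2e^{At}\|\le M_0^2/t^2$ on $(0,T]$. Therefore

$$\|e^{At}Q_b\|\le\min\{1,M_0^2b^2/t^2\}.$$

The right-hand side is nonincreasing in $t$ and has integral $2M_0b$ over $(0,\infty)$. Hence (4.2) holds with $M=2M_0$. $\triangle$

**Theorem 4.3 (Lipschitzian solvers).** *Let $A$ be self-adjoint. Then $L_N(1,0)\le20\kappa_N$. If $\int_0^T\|e^{At}\|_2\,dt<\infty$, then (1.2) is $1$-stable on $\mathcal F_\ell$ for every $\ell\ge0$.*

**Proof.** We may assume $\kappa_N<\infty$. For $\omega\ge0$ put

$$H_r:=e^{-\omega rh}\|e^{Arh}\|_2,\qquad\kappa:=h\sum_{r=1}^NH_r,\qquad q_i^2:=\frac h\kappa\sum_{r=1}^N\frac{e^{-2(\lambda_i+\omega)rh}}{H_r}.$$

Then $\sum q_i^2=1$. For any $u_1,\dots,u_N\in X$, the Cauchy–Schwarz inequality in each coordinate gives

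$$\Big\|h\sum_re^{(A-\omega)rh}u_r\Big\|^2\le\sum_i\kappa q_i^2\,h\sum_rH_r\langle u_r,e_i\rangle^2\le\kappa^2\max_r\sum_iq_i^2\langle u_r,e_i\rangle^2. \tag{4.3}$$

Let $(x,v)$ and $(x',v')$ be produced by (4.1) from $F$ and $G$ with these weights. Then

$$e^{-\omega t_k}(x_k-x_k')=h\sum_{r=1}^ke^{(A-\omega)rh}\,e^{-\omega t_{k-r}}(v_{k-r}-v'_{k-r}).$$

Put $\Delta:=\max_ke^{-\omega t_k}\|x_k-x_k'\|$. Lemmas 2.2 and 4.1, together with (4.3), yield

$$\Delta\le20\kappa\big(\varrho(F,G)+\ell\Delta\big).$$

For $\ell=\omega=0$ this is the first assertion.

By monotonicity, $\kappa\le\int_0^Te^{-\omega t}\|e^{At}\|_2\,dt$. Under the integrability assumption we can therefore choose $\omega$, independently of $N$, so that $40\ell\kappa\le1$. Then (1.3) holds with $L=40e^{\omega T}\int_0^T\|e^{At}\|_2\,dt$, and Lemma 4.1 gives (1.4). $\triangle$

Without a spectral assumption, the Gronwall argument for state-dependent data is unavailable, since the projection is only Hölder continuous in the set. We use instead the following theorem of Minty [9]: *a $1/2$-Hölder mapping from a subset of any metric space into a Hilbert space extends to the whole space with the same constant.*

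**Theorem 4.4 (exponents below one half).** *For every $\ell\ge0$ and $0<\alpha<1/2$, the scheme (1.2) is $\alpha$-stable on $\mathcal F_\ell$.*

**Proof.** Choose $\vartheta\in(0,1/27]$ so small that $\tau:=(1+81\vartheta)^{1/2}\le2^{1-2\alpha}$, and put $\omega:=(1+\ell)/\vartheta$. Give $X^N$ the Hilbert norm

$$|v|^2:=h\sum_{j<N}e^{-2\omega t_j}\|v_j\|^2.$$

Let $x(v)$ be the solution of the recursion in (1.2) with velocities $v$, and let $\Gamma_F(v):=\prod_{j<N}F(x_j(v),t_j)$. Young's convolution inequality and the bound $h\sum_{r\ge1}e^{-\omega rh}\le1/\omega$ give

$$\operatorname{haus}(\Gamma_F(v),\Gamma_G(v'))\le\vartheta|v-v'|+\sqrt T\,\varrho(F,G). \tag{4.4}$$

Let $v^*\in\Gamma_{\bar F}(v^*)$ be the velocities produced by (4.1) from $\bar F$. Put $r_k:=2^{1-k}\sqrt T$ and $M_k:=\tau^k(8T/\vartheta)^{1/2}$. We construct mappings $f_k\colon\mathcal F_\ell\to X^N$ such that $f_k(\bar F)=v^*$ and

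$$\operatorname{dist}\big(f_k(F),\Gamma_F(f_k(F))\big)\le r_k,\qquad|f_k(F)-f_k(G)|\le M_k\varrho(F,G)^{1/2}.$$

The constant mapping $f_0\equiv v^*$ has these properties.

Given $f_k$, let $\tilde f(F)$ be the projection of $f_k(F)$ onto $\Gamma_F(f_k(F))$. Write $\sigma:=M_k\varrho(F,G)^{1/2}$. By (2.2), (4.4), and the inequality $4r_k\sqrt T\le\vartheta M_k^2$,

$$|\tilde f(F)-\tilde f(G)|^2\le(1+\vartheta)\sigma^2+4\vartheta r_k\sigma\le\tau^2\max\{\sigma,r_k/20\}^2. \tag{4.5}$$

Take a maximal set $\mathcal N\subset\mathcal F_\ell$ that contains $\bar F$ and whose distinct elements satisfy $\sigma\ge r_k/20$. By (4.5), $\tilde f$ is $1/2$-Hölder on $\mathcal N$ with constant $M_{k+1}$. Let $f_{k+1}$ be a Minty extension of $\tilde f|_{\mathcal N}$. In particular, $f_{k+1}(\bar F)=v^*$.

By maximality, for each $F$ there is $G\in\mathcal N$ with $\sigma<r_k/20$. Comparing both mappings with their common value at $G$ gives

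$$|f_{k+1}(F)-\tilde f(F)|\le2\tau r_k/20\le r_k/5.$$

Hence $|f_{k+1}(F)-f_k(F)|\le6r_k/5$. By (4.4), the distance from $f_{k+1}(F)$ to $\Gamma_F(f_{k+1}(F))$ is at most $(1+6\vartheta)r_k/5\le r_{k+1}$. This completes the induction.

The $f_k$ converge uniformly to a mapping $f$ with $f(F)\in\Gamma_F(f(F))$, $f(\bar F)=v^*$, and $|f-f_k|\le3r_k$. Thus $S_N(F):=x(f(F))$ is a solver, and it satisfies (1.4) by Lemma 4.1.

Given $\varrho=\varrho(F,G)\in(0,2]$, choose $k\ge0$ with $2^{-k}\le\sqrt\varrho<2^{1-k}$. Then

$$|f(F)-f(G)|\le M_0\tau^k\sqrt\varrho+6r_k\le(2M_0+12\sqrt{2T})\varrho^\alpha.$$

Finally, $\max_j\|x_j(v)-x_j(v')\|\le\sqrt Te^{\omega T}|v-v'|$. None of these constants depends on $N$. $\triangle$

## 5 Stability criteria for semilinear evolution inclusions

We now combine the lower bounds with the constructions. Recall that $A$ generates a compact contraction semigroup on a Hilbert space.

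**Theorem 5.1 (limits of stable approximation).**

*(a) The scheme (1.2) is $\alpha$-stable on every $\mathcal F_\ell$ for $0<\alpha<1/2$, and it is $1/2$-stable on $\mathcal F_0$.*

*(b) Let $1/2<\alpha<1$ and $p=2/(2\alpha-1)$. If the scheme is $\alpha$-stable on some $\mathcal F_\ell$, then $R\in S_p$. Conversely, if $R\in S_p$ and the semigroup is analytic, then the scheme is $\alpha$-stable on $\mathcal F_0$. For self-adjoint $A$,*

$$\tfrac1{24}\|B_N\|_p\le L_N(\alpha,0)\le C_p\|B_N\|_p.$$

*(c) Let $A$ be self-adjoint and $\ell\ge0$. The scheme is $1$-stable on $\mathcal F_\ell$ if and only if*

$$\int_0^T\|e^{At}\|_2\,dt<\infty.$$

*Moreover, $c\,\kappa_N\le L_N(1,0)\le20\kappa_N$ for every $N$.*

**Proof.** The first assertion in (a) is Theorem 4.4. The second follows from Lemma 4.1 and the first estimate in (2.3).

Stability on $\mathcal F_\ell$ implies that $L_N(\alpha,0)$ is bounded. Hence (b) follows from Theorems 3.1 and 4.2 and Lemma 4.1.

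Part (c) follows from Theorems 3.2 and 4.3, because monotonicity gives $\kappa_N\ge\int_h^T\|e^{At}\|_2\,dt$. $\triangle$

**Corollary 5.2 (heat equation).** *Let $A$ be the Dirichlet Laplacian on $L^2$ of a bounded domain in $\mathbb R^d$. For every $\ell\ge0$, the scheme is $1$-stable on $\mathcal F_\ell$ if and only if $d\le3$. For $N\ge2$,*

$$L_N(1,0)\asymp\begin{cases}1,&d\le3,\\ \log N,&d=4,\\ N^{d/4-1},&d\ge5,\end{cases}$$

*with constants depending on the domain and on $T$. For $0<\alpha\le1$, the scheme is $\alpha$-stable on $\mathcal F_0$ if and only if $\alpha<1/2+2/d$.*

**Proof.** Weyl's law gives $\lambda_i\asymp i^{2/d}$. Hence $\|e^{At}\|_2\asymp t^{-d/4}$ on $(0,T]$, and $R\in S_p$ exactly when $p>d/2$. The semigroup is self-adjoint and therefore analytic, so Theorem 5.1 applies. $\triangle$

**Example 5.3 (the exponent one half cannot be raised in general).** Let $Ae_i=-\log(i+1)e_i$. The semigroup is compact and analytic, but

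$$\|B_N\|_p^p\ge h^p\sum_i(i+1)^{-ph}=\infty\quad\text{whenever }ph\le1.$$

By Theorem 3.1, for each $\alpha\in(1/2,1]$ there is no $\alpha$-Hölder solver at all on sufficiently fine grids. On the other hand, (2.2) shows that the proximal algorithm of [11], with fixed reference velocities in $\mathbb B$, satisfies (1.3) on $\mathcal F_0$ with $\alpha=1/2$ and $L=2T$. Under the hypotheses of [11] alone, its exponent is therefore the best possible.

**Example 5.4 (a Hilbert–Schmidt resolvent is not enough).** Let $\lambda_i=\sqrt i\,\log(i+1)$, so that $R\in S_2$. For small $t$,

$$\|e^{At}\|_2\ge e^{-1}\big(\#\{i\mid\lambda_it\le1\}\big)^{1/2}\asymp\frac1{t\log(1/t)},$$

which is not integrable. The scheme is thus not $1$-stable, and the criterion in Theorem 5.1(b) does not extend to $p=2$.

**Remark 5.5 (continuous time).** The obstruction in Theorem 3.1 is already present in (1.1). For $x_0=0$, a mild trajectory satisfies $x(T)=A\int_0^Tx\,dt+\int_0^Tv\,dt$. With $B=\int_0^Te^{At}dt$, this gives

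$$B\Big(\frac1T\int_0^Tv\,dt\Big)=\frac1TBx(T)+(I-e^{AT})\frac1T\int_0^Tx\,dt.$$

Suppose mild trajectories are chosen for all constant data, with Hölder exponent $1/2+1/p$ and constant $L$ in the norm of $C([0,T];X)$, where $2\le p<\infty$. Theorem 2.3 then gives $\|B\|_p\le24L$, and hence $R\in S_p$ as in the proof of Theorem 3.1.

Two questions for $\ell>0$ remain open. We do not know whether the exponent $1/2$ itself is always attainable. We also do not know whether, for analytic semigroups and $p>2$, the condition $R\in S_p$ suffices for the exponent $1/2+1/p$.
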